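# Scheduling of potential flow networks: Limits of efficient computation with *discrete*, *continuous*, and *selfish* operation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A supply network can be left to its consumers, each of whom keeps a valve open until served. It can be given one constant valve setting, or it can be scheduled by an optimisation algorithm. *How much better a guarantee can an efficient algorithm offer than the two simple rules?*

We consider networks of arbitrary topology with one source, $N$ valve-controlled sinks at a common potential, and the loss law $\Delta H=kQ^n$. Selfish operation takes at most $N$ times the minimum supply time, and a constant setting at most $N^{1/n}$ times. Fix any rational $n>1$ and $\varepsilon>0$. We show that, unless P = NP, no polynomial-time algorithm approximates the minimum time within $N^{1-\varepsilon}$ for ON/OFF valves, or within $N^{1/n-\varepsilon}$ for continuous valves. For networks of $M$ identical pipes, the simple rules lose factors $O(\log M)$ and $O((\log M)^{1/n})$, and these exponents also cannot be improved unless P = NP. The hardness disappears if the network is branched or if $n=1$. Finally, for $n>1$ and with no complexity assumption, the best guarantee of an ON/OFF scheduler that relies on $X$ flow experiments with small non-zero measurement error is $\Theta(N/\log X)$, for $N^2\le X\le 2^N$.

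## 1. Introduction

In a potential flow network, opening one outlet lowers the potential available to the others. An operator who must deliver prescribed quantities therefore has to decide which outlets to serve together, and for how long. For rural water supply, such schedules are computed by linear and integer programming, using flow rates from a hydraulic model or from measurements [2, 3]. Kurian and Narasimhan [1] asked how the minimum supply time depends on the type of valve and on who operates it. For branched networks of depth $m$, they bounded the loss from ON/OFF valves, and the loss from selfish operation, by $m^{1-1/n}$. The benchmark in both comparisons is an operator who knows an optimal schedule. The objective of this paper is to determine how close to that benchmark an efficient operator can come when the network has loops.

For nonlinear loss laws, the answer is that the worst-case guarantees of two elementary rules cannot be substantially improved unless P = NP. This holds even for continuous valves, where the problem contains no discrete decision, and even if all pipes are identical. The closest earlier hardness results concern other problems: maximum potential-based flow with switches on the edges [4], and the feasibility of bookings in passive gas networks [5]. In form, our conclusion resembles Roughgarden's theorem that the trivial algorithm is the best efficient way to design a network for selfish routing [6]. We know of no earlier hardness result for the minimum supply time.

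## 2. Problem statement

### 2.1 System description

The network is a connected graph with $M$ pipes, a source $s$, and a set $T$ of $N$ demand nodes. Parallel pipes are allowed. Each demand node has an outlet with a valve, and all outlets discharge at the same head. There are no other control elements. A fully open valve causes no loss, like the terminal edges of zero resistance in [1]. An outlet with positive resistance is modelled by one more pipe.

Pipe $e$ obeys $\Delta H=k_eQ^n$, with $k_e>0$ and $n\ge1$. Its *conductance* is $c_e=k_e^{-1/n}$. Let $u(x)$ be the head lost between the source and node $x$, normalised so that the outlets are at $1$. With $\psi(z)=\operatorname{sign}(z)|z|^{1/n}$, the net flow arriving at $x$ is

$$Q_u(x)=\sum_{e=xy}c_e\,\psi\big(u(x)-u(y)\big).$$

A *state* is a function $u$ with values in $[0,1]$ such that

$$u(s)=0,\qquad Q_u=0\ \text{ outside }T\cup\{s\},\qquad q_j:=Q_u(j)\ge0\ \text{ for }j\in T.$$

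The valve at $j$ passes the flow $q_j$ and absorbs the remaining head $1-u(j)$. Continuous valves can produce every state. ON/OFF valves produce one state $u_S$ for each set $S\subseteq T$ of open valves, determined by $u_S=1$ on $S$ and $q_j=0$ on $T\setminus S$.

Let $C(S)$ be the total flow in the state $u_S$, and put

$$C_j=C(\{j\}),\qquad \rho=C(T)/\min_j C_j .$$

### 2.2 Problem description

Node $j$ requires a quantity $D_j>0$. A *schedule* is a finite list of states with durations that delivers at least $D_j$ to every $j$. Any excess can be removed by closing valves earlier. Four times are compared:

- $t_d$ is the minimum duration with discrete (ON/OFF) valves.
- $t_{cv}$ is the minimum duration with continuous valves.
- $t_s$ is the duration of *selfish operation*. All valves start fully open, and each is closed when its demand is met. This is schedule $\mathcal S$ of [1].
- $t_0$ is the minimum duration with a *constant setting*, that is, the least $t$ for which $D/t$ is the flow vector of a state.

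Clearly $t_{cv}\le t_d\le t_s$ and $t_{cv}\le t_0$.

In computational statements, $n$ is a fixed rational number, and the input lists rational conductances and demands. An algorithm *approximates* a time $t$ within a factor $\alpha$ if it returns a number in $[t,\alpha t]$. An algorithm that finds a schedule with this guarantee does so in particular.

The central question is $\mathcal P1$: *Given the network and the demands, how closely can $t_d$ and $t_{cv}$ be approximated in polynomial time?*

A calibrated hydraulic model is often unavailable [2, 3]. This leads to $\mathcal P2$: *How good an ON/OFF schedule can be found from a limited number of flow measurements?*

## 3. Results

The proofs are given in Appendix B.

### 3.1 Simple bounds for selfish operation and for a constant setting

**Result 1.** *For every $n\ge1$, every network and every demand,*

$$t_s\le \min\{N,\ 1+\ln\rho\}\;t_{cv},\qquad t_0\le\min\{N^{1/n},\ e\,(1+\ln\rho)^{1/n}\}\;t_{cv}.$$

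*If all $M$ pipes are identical, then $\rho\le M^2$. Schedules with these guarantees, up to a factor arbitrarily close to $1$, can be computed in polynomial time.*

### 3.2 The problem is tractable if the loss law is linear or the network is branched

**Result 2.** *If $n=1$, then $t_s=t_d=t_0=t_{cv}$ in every network. If the network is a tree and $n\ge1$, then $t_0=t_{cv}$, and $t_d$ can be approximated within $1+\varepsilon$ in time polynomial in the input length and $1/\varepsilon$.*

### 3.3 With loops and $n>1$, the exponents $1$ and $1/n$ are the best possible unless P = NP

**Result 3.** *Fix a rational $n>1$ and $\varepsilon>0$. Unless P = NP, no polynomial-time algorithm for general networks approximates*

$$t_d\ \text{ within }\ N^{1-\varepsilon},\qquad\text{or}\qquad t_{cv}\ \text{ within }\ N^{1/n-\varepsilon}.$$

The networks in the proof have conductances spread over an exponential range. A very large range is unavoidable, because of the bounds in terms of $\rho$. The next result shows that the simple rules keep their status when there is no spread at all.

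### 3.4 The same exponents hold, on a logarithmic scale, for identical pipes

**Result 4.** *Fix a rational $n>1$ and $\varepsilon>0$, and consider networks of $M$ identical pipes. Unless P = NP, no polynomial-time algorithm approximates*

$$t_d\ \text{ within }\ (\log M)^{1-\varepsilon},\qquad\text{or}\qquad t_{cv}\ \text{ within }\ (\log M)^{1/n-\varepsilon}.$$

### 3.5 Without a model, the guarantee improves only logarithmically with the number of experiments

In an *experiment*, a set of valves is opened and the flows are read. The reading at $j$ may be wrong by at most $\eta C_j$. A *model-free scheduler* knows only $N$, $\eta$ and the demands. It performs at most $X$ experiments, chosen adaptively, and then assigns durations to the sets it has tested. Its computing time is unrestricted.

**Result 5.** *Let $n>1$, $N\ge4$, $N^2\le X\le2^N$ and $0<\eta\le1/(8N)$.*

*(a) Some model-free scheduler always meets the demand in time $O(N/\log X)\,t_d$.*

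*(b) For every model-free scheduler there are a network, demands and admissible readings on which it either misses the demand or takes time $\Omega(N/\log X)\,t_d$. For a randomised scheduler, this happens with probability at least $1/2$.*

The implied constants are absolute. The network in (b) has a number of pipes polynomial in $N$ and $\log(1/\eta)$.

## 4. Discussion

### 4.1 Comparing efficient operation with the trivial bound

It is observed in [1] that serving one node at a time takes at most $N\,t_{cv}$, and that this estimate is far too pessimistic for branched networks. Result 3 gives it a different role in looped networks. Up to a factor $N^\varepsilon$, it is the best guarantee an efficient ON/OFF scheduler can offer, unless P = NP. This is so even when the scheduler is compared only with the ON/OFF optimum.

Selfish operation has the best exponent in both Result 3 and Result 4, although it needs neither a model nor coordination. For continuous valves, the constant setting has the best exponent in both results.

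### 4.2 The role of nonlinearity

Join a junction by three equal pipes to nodes at potentials $1,0,0$. Its potential is $1/(1+2^n)$. For $n=1$ this equals $1/3$, as superposition requires. For $n>1$ it is smaller, so the junction slightly favours the majority of its neighbours.

Proposition 3 amplifies this bias until a junction reproduces the median of three potentials almost exactly. Medians can perform logical operations, so the pipes can detect a forbidden combination of open valves and cut off the supply downstream. The amplification works for every $n>1$, with constants that grow as $n\to1$.

### 4.3 A single steady state is already hard to optimise

Consider the network built from a graph $G$ in Appendix B.3, and let $\alpha$ be the independence number of $G$. The argument given there, with all weights equal to one, shows that

$$\frac{\alpha}{2}\ \le\ \max_{\text{states}}\sum_j \frac{q_j}{D_j}\ \le\ N^{1-1/n}(\alpha+1)^{1/n}+1 .$$

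By fact (F1) in Appendix A, a non-negative weighted sum of withdrawals therefore cannot be maximised within $N^{1/n-\varepsilon}$ in polynomial time, for $n>1$, unless P = NP. This problem has one source, no switches, and the same bound on head loss at every node.

### 4.4 Scope of the results

The lower bounds concern worst-case guarantees. Optimisation may still give large gains on a particular network. The constructions do not control planarity or node degrees, and the approximability of planar networks remains open.

# Appendices

## A. Preliminary results

The first two propositions are standard facts about monotone networks. The next three show how pipes can carry out a computation. The last supplies hard graphs of small degree. Implied constants may depend on $n$.

Orient each pipe arbitrarily, and write $\nabla u$ for the difference of $u$ along it. For any functions $u,\phi$,

$$\sum_x\phi(x)Q_u(x)=\sum_e c_e\,\psi(\nabla u)\,\nabla\phi. \tag{A.1}$$

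Put $\mathcal E(u)=\sum_e c_e|\nabla u|^{1+1/n}$. Suppose values of $u$ are prescribed on a non-empty set of nodes, and values of $Q_u$ on the others. There is then a unique solution, obtained by minimising the strictly convex function $\frac{n}{n+1}\mathcal E$ minus a linear term. In particular, by (A.1),

$$C(S)=\mathcal E(u_S)=\min\{\mathcal E(\phi):\ \phi(s)=0,\ \phi=1\text{ on }S\}. \tag{A.2}$$

Thus $C(S)$ is non-decreasing in $S$.

**Proposition 1.** *If $u\ge v$ on a non-empty set $B$ of nodes, and $Q_u\ge Q_v$ outside $B$, then $u\ge v$ everywhere.*

*Proof.* Otherwise $v-u$ has a positive maximum, attained only outside $B$. By connectivity, some maximiser $x$ has a neighbour that is not a maximiser. Comparing term by term gives $Q_v(x)>Q_u(x)$, a contradiction. ∎

**Proposition 2.** *(a) If $j\in S\subseteq S'$, the flow at $j$ in $u_S$ is at least that in $u_{S'}$. (b) Every state satisfies $\sum_{j\in S}q_j\le C(S)$ for all $S\subseteq T$.*

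*Proof.* If $u\ge v$ everywhere and $u(x)=v(x)$, then $Q_u(x)\le Q_v(x)$. Proposition 1 gives $u_{S'}\ge u_S$, and (a) follows.

For (b), let $v$ agree with the state $u$ on $S\cup\{s\}$, with $Q_v=0$ elsewhere. Proposition 1 gives $v\le u$ and $v\le u_S$. Hence

$$\sum_{j\in S}q_j\le\sum_{j\in S}Q_v(j)=-Q_v(s)\le-Q_{u_S}(s)=C(S).\qquad∎$$

The *mean* of $z_1,\dots,z_d$ will denote the unique $t$ with $\sum_i\psi(t-z_i)=0$. It is non-decreasing in each input and commutes with every map $z\mapsto az+b$, where $a,b\in\mathbb R$. It is therefore $1$-Lipschitz in the maximum norm. For two inputs it is the arithmetic mean. For three inputs of which two are equal,

$$\operatorname{mean}(a,b,b)=\beta a+(1-\beta)b,\qquad \beta=\frac1{1+2^n}. \tag{A.3}$$

The next proposition is a finite, quantitative form of the failure of subadditivity of nonlinear harmonic measure [7, 8]. Amplifying a small bias is also the idea behind Valiant's majority formulae [9].

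**Proposition 3.** *Let $n>1$ and $r\ge1$. At most $r^3$ three-input means, arranged in $r$ layers, compute the median of three numbers in $[0,1]$ with error at most*

$$\zeta=\exp\big(-2r(1/3-\beta)^2\big).$$

*Each input is used at most $3r^2$ times, and each intermediate value at most three times.*

*Proof.* We assign a value to each triple $a=(a_1,a_2,a_3)$ of non-negative integers with sum at most $r$. If the sum is $r$, the value is the input $z_i$, where $a_i$ is the first largest coordinate. Otherwise it is the mean of the values at $a+e_1$, $a+e_2$ and $a+e_3$, where the $e_i$ are the unit vectors. Let $P(z)$ be the value at $(0,0,0)$. The stated counts are immediate.

Take $z=e_i$. The values on the last layer are then at most $\mathbf 1[a_i\ge r/3]$, and we replace them by this upper bound. The values on every layer now depend on $a_i$ alone. By (A.3), they obey the linear recursion

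$$f(a_i)\leftarrow\beta f(a_i+1)+(1-\beta)f(a_i).$$

Since $\beta<1/3$, Hoeffding's inequality gives

$$0\le P(e_i)\le\Pr[\operatorname{Bin}(r,\beta)\ge r/3]\le\zeta .$$

Now let $z_1\le z_2\le z_3$; the other orders are treated in the same way. As $P$ is monotone and commutes with affine maps,

$$z_2-(z_2-z_1)P(e_1)=P(z_1,z_2,z_2)\le P(z)\le P(z_2,z_2,z_3)=z_2+(z_3-z_2)P(e_3).\qquad∎$$

A *circuit* consists of nodes with integer levels. The source has level $0$ and value $0$. Every other node has a non-empty list of inputs of lower level, and each entry of the list is a *wire*. These nodes are of three kinds:

- A *mean gate* takes the mean of its inputs.
- A *median gate* takes the median of its three inputs.
- A *tap* has one input, of value $y$, and may take any value $x\in[y,1]$. Its *yield* is $(x-y)^{1/n}$.

A *run* is an assignment of values obeying these rules. For a set $S$ of taps, the *$S$-run* has $x=1$ at the taps in $S$ and $x=y$ at the others.

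To turn a circuit into a network, we let conductances decrease from level to level, so that later nodes barely disturb earlier ones. This device is also used in [10], for circuits with diodes.

**Proposition 4.** *Let $n>1$ and $0<\eta\le1/2$. Consider a circuit with $W$ wires and levels at most $h$. Suppose that each node other than the source feeds at most $F\ge1$ times as many wires as it has inputs. Then there are a network whose demand nodes are the taps, and positive integers $D_j$, such that:*

*(a) In the state $u_S$, every $q_j/D_j$ is within $\eta$ of the yield of $j$ in the $S$-run.*

*(b) For every state, there is a run in which the yield of every tap $j$ is within $\eta$ of $q_j/D_j$.*

*The network has $O(W\log^3(h/\eta))$ pipes. Their conductances are integers bounded by*

$$\exp\big(O(h\log(h/\eta)\log(Fh/\eta))\big).$$

*It can be built in time polynomial in $W$, $h$, $\log F$ and $\log(1/\eta)$. The number $D_j$ depends only on $n,h,F,\eta$ and the level of $j$.*

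*Proof.* Choose an integer $r=O(\log(h/\eta))$, and a rational $\delta\le\eta/2$ with $1/\delta=(h/\eta)^{O(1)}$, such that

$$\kappa:=rn\delta+\zeta\quad\text{satisfies}\quad h\kappa\le(\eta/4)^n .$$

Multiply all levels by $r$, and replace each median gate by the $r$ layers of Proposition 3. Put $B=\lceil3r^2F/\delta\rceil$. Join each node $x$ of new level $\ell$ to its inputs by pipes of conductance $c_x=B^{hr-\ell}$, one pipe for each wire. For a tap $j$, put $D_j=c_j$. The size bounds follow.

If $x$ has $d$ inputs, the pipes from $x$ to later nodes have total conductance at most $3r^2Fd\,c_x/B\le\delta d\,c_x$. In any state $u$ their total flow is at most $\delta d\,c_x$ in absolute value, because $0\le u\le1$.

At a mean gate $x$, conservation of flow therefore gives

$$\Big|\sum_{\text{inputs }i}\psi\big(u(x)-u(i)\big)\Big|\le\delta d .$$

Since $\psi$ has slope at least $1/n$ on $[-1,1]$, the value $u(x)$ is within $n\delta$ of the mean of the $u(i)$. By the Lipschitz property and Proposition 3, $u$ satisfies the rule of every gate of the original circuit up to an error $\kappa$.

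At a tap $j$ with input $i$,

$$\big|q_j/D_j-\psi\big(u(j)-u(i)\big)\big|\le\delta. \tag{A.4}$$

As $q_j\ge0$, we get $u(j)\ge u(i)-\delta$. If $q_j=0$, we get $|u(j)-u(i)|\le\delta$.

For (a), compare $u$ with the $S$-run. For (b), compare it with the run in which tap $j$ takes the value $\max\{y,u(j)\}$, where $y$ is the value of its input in that run. In either case, the discrepancy at a node of the original circuit exceeds the largest discrepancy at its inputs by at most $\kappa$. It is thus at most $h\kappa$ everywhere.

Finally, $|\psi(a)-\psi(b)|\le2^{1-1/n}|a-b|^{1/n}$. With (A.4), this shows that $q_j/D_j$ differs from the yield by at most $\delta+2(h\kappa)^{1/n}\le\eta$. ∎

**Proposition 5.** *For each $m\ge1$ there is an arrangement of mean and median gates, with $m^{O(1)}$ wires and $O(\log m)$ levels, whose output $R$ satisfies*

$$\tfrac12\big(y+\max_iz_i\big)\le R(z_1,\dots,z_m)\le\max_iz_i\qquad\text{whenever all }z_i\ge y .$$

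*Proof.* For $m=1$ take the input, and for $m=2$ take the mean. For $m\ge3$, split the inputs into three nearly equal parts. Apply the construction to each of the three unions of two parts, and take the median of the results.

At least two of the unions contain a largest input, so both inequalities follow by induction. Each union has at most $4m/5$ inputs, which gives the bounds on size and levels. ∎

We use four published facts. Here $\chi$ is the chromatic number and $\alpha$ is the independence number.

- **(F1)** For every $\gamma>0$, neither $\chi$ nor $\alpha$ of an $N$-vertex graph can be approximated within $N^{1-\gamma}$ in polynomial time, unless P = NP [11]. In particular, for $\gamma<1/2$, values at most $N^\gamma$ cannot be distinguished from values at least $N^{1-\gamma}$.
- **(F2)** Let $\chi_f$ be the largest total of non-negative vertex weights for which every independent set has weight at most $1$. Then $\chi\le(1+\ln N)\chi_f$ [12].
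- **(F3)** For every sufficiently large constant $K$, it is NP-hard to distinguish $K$-colourable graphs from graphs with no independent set containing a fraction $K^{-(\log K)/25}$ of the vertices. This holds for graphs whose degree is bounded in terms of $K$ ([13], in the form used in [14]).
- **(F4)** For $\lambda\le1/2$ and all large $\nu$, one can construct a regular multigraph of degree $\lambda^{-O(1)}$ on $\nu$ vertices, whose random-walk matrix is within $\lambda$ in operator norm of the matrix with all entries $1/\nu$. The time is polynomial in $\nu$ and $1/\lambda$. (Take a power of a constant-degree expander [15].) We call this a *$\lambda$-expander*.

The next proposition applies the derandomised graph product of [16] to (F3).

**Proposition 6.** *Fix $0<\gamma<1$. Consider graphs on $\nu$ vertices, given with an integer $L=\Theta((\log\nu)^{1-\gamma})$ and having maximum degree $L^{O(1)}$, where the constants depend on $\gamma$. It is NP-hard to distinguish $\chi\le L^\gamma$ from $\alpha\le\nu/L$ for such graphs.*

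*Proof.* Take $K$ so large that $A=\lceil K^{1/\gamma}\rceil$ satisfies $2A\le K^{(\log K)/25}$. Let $G_0$ be a graph from (F3), with $\nu_0$ vertices. Place on its vertex set a $1/(2A)$-expander of constant degree $d$. Let $k$ be least with $L:=A^k\ge(\log\nu_0)^{1-\gamma}$.

The vertices of $G$ are the walks $(a_1,\dots,a_k)$ in the expander. Two walks $a,a'$ are adjacent if $a_ia_i'$ is an edge of $G_0$ for some $i$. Then $\nu=\nu_0d^{k-1}=\nu_0L^{O(1)}$, and the degree is $O(kd^{k-1})=L^{O(1)}$.

If $G_0$ is $K$-colourable, colouring each coordinate gives $\chi(G)\le K^k\le L^\gamma$.

In the other case, the $i$-th coordinates of an independent set of $G$ form an independent set $B_i$ of $G_0$, of density at most $1/(2A)$. The submatrix of the random-walk matrix on $B_i\times B_{i+1}$ has norm at most $1/(2A)+1/(2A)=1/A$. The fraction of walks with $a_i\in B_i$ for every $i$ is therefore at most $(2A)^{-1}A^{-(k-1)}\le1/L$. ∎

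## B. The limits of efficient scheduling

Each subsection proves one result of Section 3. The lower bounds on supply time use one observation. For weights $w_j\ge0$,

$$\text{if }\ \sum_jw_j\frac{q_j}{D_j}\le\Lambda\ \text{ in every state used, the schedule lasts at least }\ \frac1\Lambda\sum_jw_j. \tag{B.1}$$

### B.1 Guarantees of the two simple rules

Scale the demands so that $t_{cv}=1$. Integrating Proposition 2(b) over an optimal schedule gives

$$\sum_{j\in S}D_j\le C(S)\qquad(S\subseteq T). \tag{B.2}$$

*Selfish operation.* The argument follows the analysis of greedy covering. While the open set is $S$, the total unmet demand $U$ falls at rate $C(S)$, and $U\le C(S)$ by (B.2). Each of the at most $N$ phases thus lasts at most one unit of time.

Also $U'\le-U$, so $U(t)\le C(T)e^{-t}$. At time $\ln\rho$, at most $\min_jC_j$ remains. This is delivered within one more unit of time.

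*Constant setting.* Let $u(s)=0$, with $Q_u=D$ on $T$ and $Q_u=0$ at the other nodes. By Proposition 1, $u\ge0$ and its maximum is attained on $T$. The flows $D/t$ have the head losses $u/t^n$, so $t_0=(\max u)^{1/n}$.

We bound $\max u$ by Stampacchia's truncation method. For $0\le a<b$, put

$$\phi=\min\{1,\ (u-a)_+/(b-a)\}.$$

Along each pipe, $\nabla\phi\,\nabla u\ge0$ and $|\nabla\phi|\le|\nabla u|/(b-a)$. By (A.1),

$$\mathcal E(\phi)\le(b-a)^{-1/n}\sum_ec_e\psi(\nabla u)\nabla\phi=(b-a)^{-1/n}\sum_{j\in T}\phi(j)D_j .$$

Together with (A.2) and (B.2), this gives

$$C(\{j\in T:u(j)\ge b\})\le(b-a)^{-1/n}\,C(\{j\in T:u(j)>a\}). \tag{B.3}$$

If $a<b$ are consecutive values of $u$ on $T\cup\{s\}$, the two sets in (B.3) coincide, which forces $b-a\le1$. Hence $\max u\le N$.

Alternatively, use (B.3) repeatedly with $b-a=e^n$. The set $S_i=\{j\in T:u(j)>ie^n\}$ then has $C(S_i)\le e^{-i}C(T)$, so it is empty for $i>\ln\rho$. Hence $\max u\le e^n(1+\ln\rho)$.

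*Identical pipes.* Let all conductances be $1$. Each pipe carries at most one unit, so $C(T)\le M$. Applying Hölder's inequality in (A.2) along a path from $s$ to $j$ gives $C_j\ge M^{-1/n}$. Thus $\rho\le M^2$.

*Computation.* The constant setting requires one convex minimisation, and selfish operation at most $N$. The objectives are strongly convex on bounded sets, so the ellipsoid method finds polynomially many digits of each solution in polynomial time. For selfish operation, use lower estimates of the flows whose sum is at least $(1-\xi)C(S)$. The resulting schedule meets the demand, and the argument above loses only a factor $1/(1-\xi)$. This proves Result 1. ∎

### B.2 Linear networks and branched networks

Let $u$ again be the head loss for the flows $D$. If $n=1$, head losses depend linearly on the withdrawals. Over any schedule that delivers exactly $D$, the time integral of the head loss at $x$ is therefore $u(x)$. Hence $t_{cv}\ge\max u=t_0$. In selfish operation, the node $j$ that finishes last has head loss $1$ throughout, so $t_s=u(j)\le t_0$. All four times coincide.

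In a tree, the head loss at a node is a sum of terms $k_eQ_e^n$, where each $Q_e$ is a sum of withdrawals. It is convex in the withdrawals. The time average of the flows of a schedule is thus the flow vector of a state, and $t_0=t_{cv}$.

For $t_d$, observe that $1/t_d$ is the maximum, over mixtures of ON/OFF states, of the smallest average of $q_j/D_j$. The algorithm of [17] solves such a max–min problem to relative accuracy $\varepsilon$. It uses $O(N(\varepsilon^{-2}+\ln N))$ calls to a routine that, given $w\ge0$, maximises $\sum_j w_jq_j$ to relative accuracy $\Theta(\varepsilon)$. We supply this routine for trees.

Consider a branch with a chosen set of open valves and an available head $H$. It draws a total flow $aH^{1/n}$ and a weighted flow $bH^{1/n}$. The pairs $(a,b)$ obey three rules:

- Branches meeting at a node without an open valve add their pairs.
- A pipe of conductance $c$ above such a node multiplies the pair by $(1+(a/c)^n)^{-1/n}$.
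- A pipe of conductance $c$ above an open node $j$ gives the pair $(c,w_jc)$.

Work from the leaves to the source in at most $2M$ steps, combining two branches at a time. After each step, keep one attainable pair in each cell of a grid of mesh $\xi$ in $(\ln a,\ln b)$, treating zero separately. The number of cells is polynomial in the input length and $1/\xi$.

The rules do not increase the largest error in $\ln a$. They increase the largest error in $\ln b$ by at most the error in $\ln a$. Each pruning adds $\xi$ to both errors. The final error in $\ln b$ is therefore $O(M^2\xi)$, and $\xi=\Theta(\varepsilon/M^2)$ suffices. This proves Result 2. ∎

### B.3 Networks whose supply time measures the chromatic number

Let $G$ be a graph on the vertices $1,\dots,N$. The circuit has one tap for each vertex $j$, with input $y_j$ and value $x_j$. The first input $y_1=0$ is the source.

To form $y_{j+1}$, start from $z=y_j$. For each neighbour $i<j$ of $j$, replace $z$ by $\operatorname{med}(z,x_j,x_i)$. Throughout, $z\le x_j$, so this median equals $\max\{z,\min(x_i,x_j)\}$. Hence, in every run,

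$$y_{j+1}=\max\Big\{y_j,\ \max_{i<j,\ ij\in E(G)}\min(x_i,x_j)\Big\}. \tag{B.4}$$

Apply Proposition 4 with $\eta=1/(2N)$, and take its numbers $D_j$ as the demands. Since $W,h,F=O(N^2)$, the construction takes polynomial time.

*An upper bound on the time.* If $S$ is independent, (B.4) shows that all $y_j$ vanish in the $S$-run. Every tap in $S$ then has yield $1$, and so receives a flow of at least $D_j/2$ in the network. Opening each colour class of $G$ for two units of time gives

$$t_{cv}\le t_d\le2\chi(G). \tag{B.5}$$

*Lower bounds on the time.* Take weights $w_j$ as in (F2), with total $\chi_f\ge1$. Each weight is at most $1$. For any run and $0<\theta\le1$, put

$$I_\theta=\{j:\ y_j<\theta\le x_j\}.$$

If $i<j$ are adjacent members of $I_\theta$, then $y_{j+1}\ge\theta$ by (B.4). No later tap then belongs to $I_\theta$. Thus $I_\theta$ becomes independent when its last element is removed, and its weight is at most $2$. Integrating over $\theta$,

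$$\sum_jw_j(x_j-y_j)\le2. \tag{B.6}$$

In an $S$-run all values are $0$ or $1$, so the weighted yield is at most $2$. In a general run, (B.6) and Hölder's inequality bound the weighted yield by $2^{1/n}\chi_f^{1-1/n}$. Passing to the network adds at most $N\eta<1$ to either bound. By (B.1),

$$t_d\ge\tfrac13\chi_f,\qquad t_{cv}\ge\tfrac13\chi_f^{1/n}. \tag{B.7}$$

If $\chi\le N^\gamma$, both times are at most $2N^\gamma$ by (B.5). If $\chi\ge N^{1-\gamma}$, then (F2) and (B.7) give, for large $N$,

$$t_d\ge N^{1-2\gamma},\qquad t_{cv}\ge N^{1/n-2\gamma}.$$

For small $\gamma<\varepsilon/3$, either approximation in Result 3 would distinguish these cases, contrary to (F1). This proves Result 3. ∎

### B.4 Networks of identical pipes

The preceding circuit has too many levels to be built from polynomially many identical pipes. We instead use a short chain of wide stages. Take $G$, $\nu$ and $L$ from Proposition 6, with $\nu$ large. On the vertices of $G$, place a $\lambda$-expander $\Gamma$ with $\lambda=1/L$.

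#### B.4.1 One stage

A stage receives a value $y$ and produces a value $y'$ as follows.

1. Each vertex $a$ has a tap with input $y$ and value $x_a$.
2. Each edge $ab$ of $G$ has a gate with value $\operatorname{med}(y,x_a,x_b)=\min(x_a,x_b)$.
3. Each vertex $v$ has a value $R_v$, given by Proposition 5. Its inputs are $y$ and the gates of all edges of $G$ that touch a $\Gamma$-neighbour of $v$.
4. The output $y'$ is the mean of the $\nu$ values $R_v$.

All these values lie in $[y,1]$. Let $g$ be the $\lceil2\nu/L\rceil$-th largest of the gaps $x_a-y$. Fewer than $2\nu/L$ taps have a larger gap, so

$$\frac1\nu\sum_a(x_a-y)^{1/n}\le\frac2L+g^{1/n}. \tag{B.8}$$

We claim that, if $\alpha(G)\le\nu/L$, then in every run

$$y'\ge y+g/4. \tag{B.9}$$

The set $I=\{a:x_a\ge y+g\}$ has at least $2\nu/L$ elements. Its members with no $G$-neighbour in $I$ form an independent set. The set $J$ of its other members therefore has size at least $\nu/L$.

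Let $Z$ be the set of vertices with no $\Gamma$-neighbour in $J$. By (F4),

$$|Z||J|/\nu\le\lambda\sqrt{|Z||J|},$$

so $|Z|\le\lambda^2L\nu\le\nu/2$.

For $v\notin Z$, some input of $R_v$ is at least $y+g$, and hence $R_v\ge y+g/2$. This holds for at least half of the vertices, and $R_v\ge y$ for the rest. Consequently $\sum_v\psi(y+g/4-R_v)\le0$, which proves (B.9).

#### B.4.2 The network

Chain $L$ stages, the first with $y=0$. The circuit has $\nu L^{O(1)}$ wires and $h=O(L\log L)$ levels.

The output of a stage has $\nu$ inputs and feeds $\nu L^{O(1)}$ wires. Every other tap or gate feeds $L^{O(1)}$ wires, because $G$ and $\Gamma$ have degree $L^{O(1)}$. We may thus take $F=L^{O(1)}$.

Apply Proposition 4 with $\eta=1/L$. The conductances are integers of size at most

$$\exp(O(L\log^3L))=\nu^{o(1)}.$$

Replace each pipe of conductance $c$ by $c$ parallel pipes of conductance $1$. This leaves all states unchanged and gives $M\le\nu^2$ identical pipes. If parallel pipes are unwanted, replace every pipe by two in series. This multiplies all times by $2^{1/n}$.

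#### B.4.3 The supply times

Suppose $\chi(G)\le L^\gamma$. Open the same colour class in every stage. All gates then have value $0$, and all open taps have yield $1$. As in (B.5),

$$t_{cv}\le t_d\le2L^\gamma.$$

Suppose instead that $\alpha(G)\le\nu/L$. Give every tap the weight $1/\nu$, so that the total weight is $L$. Let $g_\ell$ be the number $g$ of stage $\ell$. By (B.8), the weighted yield of a run is at most $2+\sum_\ell g_\ell^{1/n}$. Passing to the network adds at most $L\eta=1$.

In any run, (B.9) gives $\sum_\ell g_\ell\le4$. Hence $\sum_\ell g_\ell^{1/n}\le4L^{1-1/n}$.

In an $S$-run, each $g_\ell$ is either $0$ or $1-y$, where $y$ is the input of the stage. In the second case, (B.9) gives $1-y'\le\frac34(1-y)$. Hence

$$\sum_\ell g_\ell^{1/n}\le\sum_{i\ge0}(3/4)^{i/n}\le4n.$$

By (B.1),

$$t_d\ge\frac L{4n+3},\qquad t_{cv}\ge\frac{L^{1/n}}7 .$$

The two cases are separated by a factor $\Omega(L^{1-\gamma})$ for $t_d$, and by a factor $\Omega(L^{1/n-\gamma})$ for $t_{cv}$. Also $L=\Omega((\log M)^{1-\gamma})$. Taking $\gamma$ small in terms of $\varepsilon$ and $n$ proves Result 4. ∎

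### B.5 Model-free scheduling

*Part (a).* Put $b=\lfloor\log_2(X/N)\rfloor=\Theta(\log X)$. Split $T$ into $\lceil N/b\rceil$ blocks of at most $b$ nodes, and test every non-empty subset of every block. This takes at most $X$ experiments.

From each reading at an open node $j$, subtract $2\eta$ times the reading obtained when $j$ alone is open. The result underestimates the true flow, by at most $4\eta C_j$. Use the estimate zero at closed nodes. For each block, solve the linear programme for the shortest schedule that meets its demands according to these estimates. Then run the blocks one after another. All true demands are met.

To bound the time of a block, restrict an optimal ON/OFF schedule to its valves. By Proposition 2(a), the estimated delivery to $j$ is at least $D_j-4\eta C_jt_d$. Opening $j$ alone for a further time $8\eta t_d$ covers this deficit. A block therefore takes at most $(1+8\eta N)t_d\le2t_d$, and the total is at most $2\lceil N/b\rceil t_d$.

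*Part (b).* Put $K=\lceil\log_2X\rceil+2$. Colour the taps $1,\dots,N$ red or blue, independently and uniformly. Tap $j$ has input $y_j$ and value $x_j$, with

$$y_1=0,\qquad y_{j+1}=\operatorname{med}(y_j,x_j,Z_j).$$

To obtain $Z_j$, take a monotone Boolean circuit of polynomial size for the statement: *at least $K$ of $x_1,\dots,x_j$ equal $1$, and both colours occur among those that do.* Replace $a\wedge b$ by $\operatorname{med}(y_j,a,b)$, and $a\vee b$ by $\operatorname{med}(x_j,a,b)$.

Use the same list of nodes and levels for every colouring, wiring the source in place of a tap of the wrong colour in the two colour tests. Apply Proposition 4 with $F=W$ and accuracy $\eta/2$. The demands $D_j$ then do not depend on the colouring.

In an $S$-run all values are $0$ or $1$. If $x_j=y_j$, then $y_{j+1}=y_j$. Otherwise $y_j=0$ and $x_j=1$, the gates act as $\wedge$ and $\vee$, and $y_{j+1}=Z_j$. Two facts follow.

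- If $S$ has one colour, all its taps have yield $1$. Hence $t_d\le2/(1-\eta/2)\le3$, and $C_j\ge D_j/2$.
- Call $S$ *revealing* if it has at least $K$ elements and its first $K$ elements have one colour. If $S$ is not revealing, exactly its first $\min\{K,|S|\}$ elements have yield $1$.

Answer an experiment $S$ by reporting $D_j$ at the first $\min\{K,|S|\}$ elements of $S$, and zero elsewhere. These readings are admissible whenever $S$ is not revealing.

The readings do not depend on the colouring. For fixed random choices of the scheduler, they therefore determine a fixed sequence of at most $X$ tested sets. The probability that one of these is revealing is at most $X2^{1-K}\le1/2$. Hence, for some colouring, the scheduler tests no revealing set with probability at least $1/2$.

In that event every tested state satisfies $\sum_jq_j/D_j\le K+1$. By (B.1), any schedule formed from these states that meets the demand lasts at least

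$$\frac N{K+1}\ \ge\ \frac{N}{3(K+1)}\,t_d .$$

This proves Result 5. ∎
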